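\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Sample Size and Block Length in Randomness Testing against Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $n$ bits are independent and fair against a stationary ergodic alternative, with no Markov or mixing assumption. Non-randomness is measured by the deficiency of the sample, that is, by the number of bits which an ideal code for the true source would save. Let $\eps_s$ be a non-increasing bound on the difference between the $s$-order entropy and the limit entropy. We give one test, without parameters, which for every $s$ detects a deficiency of $(n+2^s)\eps_s+\sqrt{2^s(1+n\eps_{\lfloor n/4\rfloor})}$ bits. (Powers of $\log n$ are ignored in this abstract.) Lower bounds for all tests then give three minimax laws. If only $\eps_k=\eps$ is known, the smallest detectable deficiency is $\min\{n,\,n\eps+\sqrt{2^k(1+n\eps)}\}$. If $\eps_s=2^{-\gamma s}$, it is $n^{-2\gamma/(2\gamma+1)}$ per letter for $\gamma\ge1/2$, but $n^{-\gamma}$ for $\gamma\le1/2$. For an arbitrary sequence $\eps_s$ and a small fixed deficiency $\delta$ per letter, the required sample size is the minimum of $2^{s/2}+2^s\eps_s$ over those $s$ for which $\eps_s$ is below a constant multiple of $\delta$; this constant differs between the upper and the lower bound.
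\end{abstract}

\section{Introduction}

Generators of random numbers are routinely checked by statistical tests; see Rukhin and others, 2001. Ryabko and Monarev, 2005, considered this task in a very general form. Under the hypothesis $H_0$ the bits are independent and fair, and under $H_1$ they come from any other stationary ergodic source. They showed that every universal code yields a consistent test. They also proposed tests which look for repeated blocks of $s$ letters, and suggested on heuristic grounds that the sample size and the block length be related by the birthday rule $n\asymp s2^{s/2}$. Their two-faced processes show that no sample size is sufficient for all of $H_1$. This leaves two questions: which property of a source determines the number of letters needed, and which block length should be used?

We address both in terms of the entropies of the source. Let $h_s$ be the entropy of a letter given the $s$ preceding letters, and let $h_\infty=\lim h_s$. The gap $h_s-h_\infty$ tends to zero for every stationary source, and it vanishes exactly when the source is Markov with memory $s$. So the classes defined by bounds $h_s-h_\infty\le\eps_s$ exhaust $H_1$.

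Several related results are known. A universal code for memory $s$ has redundancy $O(2^s\log n)$ (Krichevsky, 1968). Hence the compression test works when the true source permits a saving of order $n\eps_s+2^s\log n$ bits. Ryabko, 2022 and 2024, compared tests asymptotically, as the sample grows. Counting overlapping words goes back to Good, 1953; for long words see L'Ecuyer, Simard and Wegenkittl, 2002. For independent observations, counting coincidences tests uniformity on $S$ points with about $\sqrt S$ observations (Goldreich and Ron, 2000; Paninski, 2008), and the minimax theory of nonparametric tests is presented in Ingster and Suslina, 2003. These results do not apply to the blocks of a stationary source, which may be strongly dependent. The bounds for testing or learning a Markov chain from one trajectory in Daskalakis, Dikkala and Gravin, 2018, Wolfer and Kontorovich, 2020, and Sk\'orski, 2026, are at least linear in the number of states. The closest lower bound is due to Gagie, 2010: order $2^{k/2}$ letters are necessary to tell fair bits from a deterministic source of memory $k$. We know of no earlier minimax result for classes defined only by the gaps $h_s-h_\infty$.

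Our first result is a test with a finite-sample guarantee for every stationary source (Theorem 1). The test counts the words shared by separated parts of the sample. The guarantee covers word lengths up to $2\log n$, where almost no word is seen twice.

Our second result consists of two families of sources which no test can detect (Theorem 2). They show that the test is minimax, up to powers of $\log n$, in the situations listed in the abstract (Theorems 3 and 4). Thus, for a fixed deficiency per letter, knowing that $h_k-h_\infty\le\eps$ permits a sample of the birthday size $2^{k/2}$ only when $\eps$ is at most about $2^{-k/2}$. As $\eps$ grows, the required size increases to $2^k$, the size used by universal codes. For exponentially decreasing gaps the classical nonparametric rate of testing holds only when $\gamma\ge1/2$.

We do not optimize the powers of $\log n$. Nor do we claim that Theorem 1 is sharp for every irregular sequence $\eps_s$ when the deficiency per letter tends to zero.

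Section 2 states the problem and describes the test. Section 3 contains the lower bounds, and Section 4 works out two examples. All proofs of the theorems are collected in the Appendix.

\section{A test for all stationary sources}

\textbf{2.1. The deficiency of a sample}

Logarithms are binary, $P_0$ is the law of fair bits, and
$$\ell=\lceil\log n\rceil,\qquad m=\lfloor n/4\rfloor .$$
The \emph{deficiency} of a word $x=x_1\ldots x_n$ generated by a source $P$ is
$$d_P(x)=n+\log P(x).$$
Up to rounding, this is the saving of the Shannon code for $P$. Always $d_P\le n$. For an ergodic source $d_P/n\to1-h_\infty$ almost surely, by the Shannon--McMillan--Breiman theorem.

A \emph{profile} is a non-increasing sequence $\eps=(\eps_0,\eps_1,\ldots)$ in $[0,1]$. Let $\mathcal P(\eps)$ be the class of stationary ergodic binary sources with $h_s-h_\infty\le\eps_s$ for all $s$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1/2$. We say that a test \emph{detects deficiency $\Delta$} on $\mathcal P(\eps)$ if its Type I error is at most $\alpha$ and
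\begin{equation}\label{det}
P\{H_0\mbox{ is accepted and }d_P(x)\ge\Delta\}\le\beta
\end{equation}
for every $P\in\mathcal P(\eps)$. Let $\Delta_n^*(\eps)$ be the infimum of those $\Delta>0$ which some test detects.

\textbf{Comment 1.} By (\ref{det}), the ordinary Type II error is at most $\beta+P\{d_P<\Delta\}$. A term of the second kind is unavoidable without mixing assumptions. For example, an ergodic source of low entropy may alternate between constant stretches and fair stretches, each far longer than the sample. Our lower bounds do not use this effect. The sources of Theorem 2 have $d_P\ge\Delta$ with probability tending to one.

\medskip
\textbf{2.2. The test}

Cut $x_1\ldots x_{4m}$ into consecutive parts $X_1,X_2,X_3,X_4$ of length $m$. Let $N_i(u)$ be the number of occurrences, possibly overlapping, of the word $u$ in $X_i$. Put
$$Z_s^{(i)}=\sum_{|u|=s}N_i(u)N_{i+2}(u),\qquad i=1,2 .$$
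The test accepts $H_0$ if and only if, for all $s=1,\ldots,2\ell+1$,
\begin{align}
|N_i(u)-m2^{-s}|&\le\ell^3\bigl(1+\sqrt{m2^{-s}}\bigr)&&(|u|=s,\ 1\le i\le4),\label{t1}\\
|Z_s^{(i)}-m^22^{-s}|&\le\ell\,m2^{-s/2}&&(i=1,2).\label{t2}
\end{align}
It can be carried out by sorting in $n\ell^{O(1)}$ operations.

\medskip
\textbf{Theorem 1.} {\it The Type I error of the test is $O(1/\ell)$. There are an absolute constant $c_0$ and numbers $C,n_0$, depending only on $\beta$, with the following property. If $n\ge n_0$, $\eps$ is a profile and $P$ is a stationary source with $h_j-h_\infty\le\eps_j$ for all $j$, then for every $s\ge0$ inequality (\ref{det}) holds with}
\begin{equation}\label{main}
\Delta=Cn\eps_s+\ell^{c_0}\Bigl(2^s\eps_s+\sqrt{2^s(1+n\eps_m)}\Bigr).
\end{equation}

\textbf{Comment 2.} For a given $s$ the proof uses only words of lengths $s$ and $s+1$. So minimizing (\ref{main}) is a rule for choosing the block length.

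\textbf{Comment 3.} The idea of the proof is as follows. Two occurrences of a biased context are followed by the same letter too often, so an accepted sample has few repetitions of biased contexts. For short words this is enough, because every context is repeated. For long words the source might generate its biased letters in contexts which are never repeated, and supply the expected number of repetitions elsewhere. To exclude this, we read the sample in both directions and show that most repeated words were generated by nearly fair letters. Such letters cannot produce more than their share of repetitions. Hence any substantial time spent in biased contexts leaves a visible shortage of repetitions.

\section{Undetectable sources and the minimax bounds}

\textbf{3.1. Two families of sources}

A \emph{random source} is a probability distribution on a finite set of stationary ergodic sources. We say that it \emph{hides $\Delta$ bits} if the averaged law of $x_1\ldots x_n$ is within $o(1)$ of $P_0$ in total variation, while each of its sources satisfies
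$$h_\infty\le1-\Delta/n,\qquad P\{d_P\ge\Delta\}=1-o(1).$$
Here $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters. For any test of level $\alpha$, one of these sources makes the left side of (\ref{det}) at least $1-\alpha-o(1)$.

\medskip
\textbf{Theorem 2.} {\it There is an absolute constant $c_1$ such that the following holds for large $n$ and $\ell^4\le\Delta\le n/64$.

(a) Some random source hides $\Delta$ bits, and each of its sources satisfies
$$h_s-h_\infty\le\min\{5\Delta/n,\ \ell^{c_1}\Delta2^{-s}\}\quad\mbox{for all }s,$$
with $h_s=h_\infty$ whenever $2^s\ge\ell^{c_1}n\Delta$.

(b) Let $k\le2\ell$ and $\Delta\le\ell^{-c_1}2^k$. Some random source hides $\Delta$ bits, and each of its sources has memory at most $n\ell^3$ and satisfies
$$1-h_\infty\le\frac{40\Delta}{n},\qquad h_k-h_\infty\le\frac{\ell^{c_1}\Delta^2}{2^kn}.$$
If $\Delta^2\le\ell^{-c_1}2^k$, the sources can be taken to have memory $k$.}

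\medskip
The sources in (a) insert long words from a secret dictionary into fair bits. This develops the observation of Gagie, 2010, that a random word can be generated by a deterministic source. Part (b) starts from two-faced processes whose biases have random signs, as in the usual lower bounds for independent observations. We then add a weak long-range dependence which removes all evidence of the biases. It costs only about $\Delta^2/2^k$ bits of entropy.

\medskip
\textbf{3.2. The smallest detectable deficiency and the sample size}

For a profile $\eps$ and an integer $j$ define
$$\rho_n(j)=\min\Bigl\{n,\ \min_{s\ge0}\Bigl[(n+2^s)\eps_s+\sqrt{2^s(1+n\eps_j)}\Bigr]\Bigr\}.$$
A \emph{step profile} equals 1 below some index and is constant from that index on.

\medskip
\textbf{Theorem 3.} {\it There is an absolute constant $c$ such that, for $n\ge n_0(\alpha,\beta)$, every profile satisfies
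$$\Delta_n^*(\eps)\le\ell^{c}\rho_n(m).$$
Moreover,
$$\Delta_n^*(\eps)\ge\ell^{-c}\rho_n(n\ell^3)$$
in each of the following cases: (i) $\eps$ is a step profile; (ii) $\eps_{s+1}\ge\eps_s/2$ for all $s$; (iii) $\rho_n(n\ell^3)\le\sqrt n$.}

\medskip
For a fixed deficiency per letter no condition on the profile is needed. Put
$$\mathcal N(\eta)=\min\{2^{s/2}+2^s\eps_s:\ \eps_s\le\eta\},$$
with $\mathcal N(\eta)=\infty$ if there is no such $s$.

\medskip
\textbf{Theorem 4.} {\it There are an absolute constant $c$ and a number $\kappa=\kappa(\beta)>0$ such that the following holds for $0<\delta\le1/64$, $n\ge n_0(\alpha,\beta,\delta)$ and every profile. If $n\ge\ell^c\mathcal N(\kappa\delta)$, the test of Section 2.2 detects deficiency $\delta n$ on $\mathcal P(\eps)$. If $n\le\ell^{-c}\mathcal N(5\delta)$, no test does.}

\section{Two examples}

In this section $\approx$ means equality up to a factor $\ell^{O(1)}$, for large $n$.

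\medskip
\textbf{Corollary 1.} {\it For the class of stationary ergodic sources with $h_k-h_\infty\le\eps$, uniformly in $k\ge0$ and $\eps\in[0,1]$,}
$$\Delta_n^*\approx\min\bigl\{n,\ n\eps+\sqrt{2^k(1+n\eps)}\bigr\}.$$

This is case (i) of Theorem 3. The term $2^k\eps$ can be omitted because $\min\{n,2^k\eps\}\le\sqrt{n2^k\eps}$. Thus a deficiency of $\delta$ per letter, with $\delta$ well above $\eps$, requires about
$$\frac{2^{k/2}}{\delta}+\frac{\eps\,2^k}{\delta^2}$$
letters. The first term is the birthday bound. The second is the cost of not knowing that the source is exactly Markov. For fixed $\delta$ it dominates as soon as $\eps$ exceeds $2^{-k/2}$.

\medskip
\textbf{Corollary 2.} {\it If $\eps_s=2^{-\gamma s}$ with a fixed $\gamma>0$, then}
$$\frac{\Delta_n^*}{n}\approx\begin{cases}n^{-\gamma},&\gamma\le1/2,\\ n^{-2\gamma/(2\gamma+1)},&\gamma\ge1/2.\end{cases}$$

Indeed, $n\eps_m\to0$, so we have to minimize $(n+2^s)2^{-\gamma s}+2^{s/2}$. Up to a constant factor, the minimum is attained at
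$$s=\min\Bigl\{1,\frac{2}{2\gamma+1}\Bigr\}\log n+O(1).$$
Case (ii) of Theorem 3 applies if $\gamma\le1$, and case (iii) if $\gamma>1$.

For every $\gamma$ this rate is better than the rate $n^{-\gamma/(1+\gamma)}$ which follows from the redundancy of universal codes. For $\gamma\ge1/2$ it is Ingster's rate for the squared distance at smoothness $\gamma/2$. For $\gamma<1/2$ the analogy with independent observations would suggest the same formula, with a block length approaching the birthday value $2\log n$ as $\gamma\to0$. Corollary 2 shows that no test attains that rate, and that blocks of length $\log n$ are already sufficient.

\section{Appendix}

Throughout, $n$ is large, and $\tO(A)$ denotes a quantity of absolute value at most $\ell^{O(1)}A$, with an absolute exponent. Letters are written as $\pm1$ when they are added or multiplied. We use the inequalities of Pinsker and Fano, and the following consequence of the data processing inequality for the divergence $D$ (Cover and Thomas, 2006):
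\begin{equation}\label{dp}
P(A)\log\frac1{Q(A)}\le D(P\|Q)+1 .
\end{equation}

We also need two standard martingale bounds. Let $(\mathcal F_t)$ be a filtration, and fix $K,\lambda>0$. If the adapted letters $x_{t+1}=\pm1$ have conditional means $p_t$ and the $c_t$ are $\mathcal F_t$-measurable, then, except with probability $2e^{-K}$,
\begin{equation}\label{m1}
\Bigl|\sum_tc_t(x_{t+1}-p_t)\Bigr|\le\lambda\sum_tc_t^2+K/\lambda .
\end{equation}
If $f_t\in[0,M]$ is $\mathcal F_t$-measurable and $\lambda\le1$, then, except with probability $se^{-K}$,
\begin{equation}\label{m2}
\sum_tf_t\le(1+\lambda)\sum_t\E(f_t\mid\mathcal F_{t-s})+sMK/\lambda .
\end{equation}
Both follow from Markov's inequality for exponential supermartingales. For (\ref{m1}) use Hoeffding's lemma. For (\ref{m2}) treat each residue class modulo $s$ separately, and use $e^{\lambda z}\le1+(\lambda+\lambda^2)z$ for $z\in[0,1]$.

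\medskip
\emph{Proof} of Theorem 1.

\emph{The Type I error.} Under $H_0$ the count $N_i(u)$ is a sum of $s$ binomial variables, one for each residue class of positions modulo $s$. Its mean is within 1 of $m2^{-s}$. By Bernstein's inequality, each summand deviates from its mean by more than $\ell^{3/2}(1+\sqrt{m2^{-s}})$ with probability at most $2\exp(-\ell^{3/2}/3)$. There are $O(n^2)$ words, so (\ref{t1}) fails with probability $o(1/\ell)$.

The variable $Z_s^{(i)}$ is a sum, over pairs of positions $(t,t')$, of indicators that two $s$-words are equal. Its mean is within $2sm2^{-s}\le3m2^{-s/2}$ of $m^22^{-s}$. Two indicators with different values of $t-t'$ are independent. To see this, join any two letters which are required to be equal. A cycle would use the two shifts alternately and could not close. So the graph is a forest, and the equalities are independent. The indicators of $(t,t')$ and $(t+j,t'+j)$ have covariance at most $2^{-s-|j|}$. Hence the variance is at most $3m^22^{-s}$. By Chebyshev's inequality each of the $O(\ell)$ conditions (\ref{t2}) fails with probability $O(\ell^{-2})$.

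\emph{Reduction to the biases of contexts.} We may assume that $1\le s\le2\ell$. Indeed, the case $s=0$ follows from $s=1$, and for $s>2\ell$ the bound (\ref{main}) exceeds $n$. Let $u_t=x_{t-s+1}\ldots x_t$ and
$$b(u)=\E(x_{t+1}\mid u_t=u),\qquad b^*(u)=\E(x_{t-s}\mid u_t=u),$$
with value 0 on words of probability zero. Put $\pi_t=\E(x_{t+1}\mid x_1\ldots x_t)$. Then $2^{d_P}=\prod_{t<n}(1+\pi_tx_{t+1})$, and $2^{d_P}/\prod_{t<n}(1+\pi_t^2)$ has mean one. Pinsker's inequality gives $\E(\pi_t-b(u_t))^2\le2(h_s-h_t)\le2\eps_s$ for $t\ge s$. By two applications of Markov's inequality, with probability at least $1-\beta/2$,
\begin{equation}\label{red}
d_P\le4\sum_{i=1}^4\sum_{|u|=s}N_i(u)b(u)^2+O(n\eps_s+s).
\end{equation}
In this proof the constants in $O(\cdot)$ may depend on $\beta$.

Let $(X,Y,X')$ be either $(X_1,X_2,X_3)$ or $(X_2,X_3,X_4)$. Number the letters of $X$ from 1 to $m$, write $N$ for its counts, and mark the corresponding objects for $X'$ by primes. Write $Z_s=\sum_{|u|=s}N(u)N'(u)$. By (\ref{red}) it is enough to bound $\sum Nb^2$ and $\sum N'b^2$ by an expression of the form (\ref{main}), on accepted samples outside an event of probability $\beta/4$.

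\emph{Conditioning on the middle part.} Define
\begin{align*}
p_t&=\E(x_{t+1}\mid Y,\,x_1\ldots x_t),& y_t&=p_t-b(u_t)&&(s\le t<m),\\
q_t&=\E(x_{t-s}\mid Y,\,x_{t-s+1}\ldots x_m),& z_t&=q_t-b^*(u_t)&&(s<t\le m).
\end{align*}
Since $H(X\mid Y)\ge mh_\infty$, Pinsker's inequality and the chain rule give
$$\E\sum_ty_t^2\le2\bigl((m-s)h_s-H(X\mid Y)+s\bigr)\le2(m\eps_s+s).$$
The same holds for $z,y',z'$, because reversing time does not change the entropies. So, except with probability $\beta/8$,
$$V:=\sum_t\bigl(y_t^2+z_t^2+y_t'^2+z_t'^2\bigr)=O(n\eps_s+s).$$

Let $\widetilde P$ be the law under which $(X,Y)$ and $(Y,X')$ have their true distributions, but $X$ and $X'$ are independent given $Y$. Then
$$D(P\|\widetilde P)=H(X'\mid Y)-H(X'\mid X,Y)\le m\eps_m .$$
Under $\widetilde P$ we may fix $Y$ and $X'$ and read $X$ forwards or backwards. The conditional means of its letters are then $p_t$ or $q_t$, respectively. The roles of $X$ and $X'$ can be exchanged. We shall apply (\ref{m1}) and (\ref{m2}) in this way $O(\ell)$ times, always with
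$$K=(8/\beta)(\ell+n\eps_m).$$
We do so only when the fixed part satisfies (\ref{t1}). The union of the exceptional events has $\widetilde P$-probability at most $2^{-K}$. By (\ref{dp}) its $P$-probability is at most $\beta/8$.

From now on the sample is accepted and lies outside all exceptional events. Put $\mu=m2^{-s}$ and $R=m\mu$. Then $R\ge1/100$, and (\ref{t2}) gives
\begin{equation}\label{zz}
Z_s=R+\tO(\sqrt R),\qquad 2Z_{s+1}-Z_s=\tO(\sqrt R).
\end{equation}

\emph{Case 1: short words, $\mu\ge\ell^7$.} Let $\bar N(u)$, $S(u)$ and $G(u)$ be the sums of $1$, $x_{t+1}$ and $p_t$, respectively, over all $t<m$ with $u_t=u$. We regard them as vectors indexed by $s$-words. By (\ref{t1}), the entries of $N,\bar N,N',\bar N'$ lie in $[0.9\mu,1.1\mu]$, and $S(u)=\tO(\sqrt\mu)$. Since $\mu\le\sqrt R$, (\ref{zz}) yields
$$\langle S,S'\rangle=2Z_{s+1}-\langle\bar N,\bar N'\rangle=\tO(\sqrt R).$$
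Put $B=\mu^2\sum_ub(u)^2$. By the Cauchy--Schwarz inequality, $\|G-\bar Nb\|^2$ and $\|G'-\bar N'b\|^2$ are at most $1.1\mu V$. Therefore
$$\langle G,G'\rangle\ge B/2-O(\mu V),\qquad\|G'\|^2\le3B+O(\mu V).$$
Apply (\ref{m1}) to $X$ with $c_t=G'(u_t)$ and $\lambda=1/(14\mu)$, and to $X'$ with $c_t=S(u_t')$ and $\lambda=\sqrt{K/R}$. We get
$$|\langle S-G,G'\rangle|\le B/4+O(\mu V+\mu K),\qquad\langle S,S'-G'\rangle=\tO(\sqrt{KR}).$$
These two inner products and $\langle G,G'\rangle$ add up to $\langle S,S'\rangle$. Hence
$$\sum Nb^2+\sum N'b^2\le2.2B/\mu=O(V+K)+\tO(\sqrt{2^sK}).$$
As $\eps_m\le\eps_s$, this has the required form.

\emph{Case 2: long words, $\mu<\ell^7$.} Now every $s$-word occurs $\tO(1)$ times in $X$ and in $X'$. A \emph{match} is a pair $(t,t')$ with $2s\le t,t'<m$ and $u_t=u'_{t'}$. We write $\sum_*$ for a sum over matches. Each position belongs to $\tO(1)$ matches, and the omitted end positions change each of the sums below by $\tO(1)$. Put
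$$\Lambda=V+K+\sqrt{KR},\qquad a=\frac{b^2+b^{*2}}2,\qquad\nu(f)=\sum_{|u|=s}N(u)N'(u)f(u).$$

\emph{Step 1. Repeated contexts are nearly fair.} Let $\phi$ be a fixed function on $(s+1)$-words with values in $[0,1]$, and let $T(\phi)=2\sum_{|v|=s+1}N(v)N'(v)\phi(v)$. Then
\begin{align}
T(\phi)&=\tfrac12\sum\nolimits_*\sum_{c=\pm1}\phi(u_tc)(1+cp_t)(1+cp'_{t'})+\tO(\Lambda),\label{fw}\\
T(\phi)&=\tfrac12\sum\nolimits_*\sum_{c=\pm1}\phi(cu_t)(1+cq_t)(1+cq'_{t'})+\tO(\Lambda).\label{bw}
\end{align}
Indeed, with the letters $x_{t+1},x'_{t'+1}$ in place of their means, (\ref{fw}) is an identity apart from the end positions. Replace first $x_{t+1}$ and then $x'_{t'+1}$ by its mean, using (\ref{m1}) with $\lambda=\sqrt{K/R}$. The coefficients are bounded by $N'(u_t)$ and $N(u'_{t'})$, respectively, so their squares sum to $\tO(Z_s)=\tO(R)$. Reading backwards gives (\ref{bw}).

Take $\phi=1$. By (\ref{zz}), both $\sum_*p_tp'_{t'}$ and $\sum_*q_tq'_{t'}$ are $\tO(\Lambda)$. We have $(b+y)(b+y')\ge(b^2-y^2-y'^2)/2$, and the squares of $y,y',z,z'$ sum to $\tO(V)$ over the matches. Consequently
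\begin{equation}\label{s1}
\nu(a)=\tO(\Lambda),\qquad\sum\nolimits_*\bigl(p_t^2+p_{t'}'^2+q_t^2+q_{t'}'^2\bigr)=\tO(\Lambda).
\end{equation}

\emph{Step 2. Moving back by fair letters.} For a function $f$ on $s$-words with values in $[0,1]$ define
$$(Af)(c_1\ldots c_s)=\tfrac12\sum_{c=\pm1}f(cc_1\ldots c_{s-1}).$$
Let $\phi(v)$ be the value of $f$ on the first $s$ letters of $v$. By (\ref{fw}) and (\ref{s1}), $T(\phi)=\nu(f)+\tO(\Lambda)$. Also
$$(1+cq)(1+cq')\ge1-|q|-|q'|\ge1-\frac1{2s}-s(q^2+q'^2).$$
So (\ref{bw}) and (\ref{s1}) give $(1-\frac1{2s})\nu(Af)\le\nu(f)+\tO(\Lambda)$. Apply this to $f=a,Aa,\ldots,A^{s-1}a$. Since $(1-\frac1{2s})^{-s}\le2$, we obtain
\begin{equation}\label{s2}
\nu(A^ia)=\tO(\Lambda),\qquad0\le i\le s .
\end{equation}
The function $A^sa$ is the constant $\bar a=2^{-s}\sum_ua(u)$. By (\ref{zz}), therefore,
\begin{equation}\label{abar}
R\bar a=\tO(\Lambda).
\end{equation}

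\emph{Step 3. Moving back by the actual letters.} For $0\le i\le s$ let $\chi_{t,i}$ be the indicator that $|q_{t-j}|\le1/s$ for all $0\le j<i$. Read $X$ backwards as far as the first letter of $u_t$. Any $i$ further letters for which $\chi_{t,i}=1$ have conditional probability at most $(1+1/s)^i2^{-i}\le3\cdot2^{-i}$. So the conditional mean of $\chi_{t,i}a(u_{t-i})$ is at most $3A^ia(u_t)$. Apply (\ref{m2}), with $\lambda=1$, to the variables $N'(u_t)\chi_{t,i}a(u_{t-i})$. Together with (\ref{s2}) this gives
$$\sum\nolimits_*\chi_{t,i}\,a(u_{t-i})=\tO(\Lambda).$$
If $\chi_{t,i}=0$, let $j<i$ be the least index with $|q_{t-j}|>1/s$. Then $\chi_{t,j}=1$ and $1\le s^2q_{t-j}^2\le4s^2(a(u_{t-j})+z_{t-j}^2)$. Thus in all cases
$$a(u_{t-i})\le\chi_{t,i}a(u_{t-i})+4s^2\sum_{j<i}\bigl(\chi_{t,j}a(u_{t-j})+z_{t-j}^2\bigr).$$
Since $p_{t-i}^2\le4a(u_{t-i})+2y_{t-i}^2$, it follows that
\begin{equation}\label{s3}
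\sum\nolimits_*\ \sum_{i=1}^sp_{t-i}^2=\tO(\Lambda).
\end{equation}
The same is true for $X'$.

\emph{Step 4. Counting the matches.} Call a position $j$ \emph{rough} if $|p_j|>1/(4s)$. Call $t$ \emph{calm} if none of $t-s,\ldots,t-1$ is rough. For calm $t$ put
$$w_t=\prod_{j=t-s}^{t-1}(1+p_jx_{j+1})^{-1}\in[\tfrac12,\tfrac43],\qquad v_t=1-w_t/2,$$
and otherwise put $w_t=v_t=0$. In both cases $(1-w_t)^2=O(s^2\sum_{i=1}^sp_{t-i}^2)$.

Read $X$ forwards up to position $t-s$. The weight $w_t$ changes the probability of each calm continuation to $2^{-s}$. Hence, for $g\ge0$,
\begin{equation}\label{wt}
\E(w_tg(u_t)\mid\mathcal F_{t-s})\le2^{-s}\sum_ug(u),
\end{equation}
and the left side is zero if $t-s$ is rough. Let $\tau$ be the conditional probability that $t$ is not calm. Stopping at the first rough position shows that this event has probability at most $4\tau/3$ for fair letters. So $w_t$ has conditional mean at least $1-4\tau/3$, and
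\begin{equation}\label{vt}
\E(v_t\mid\mathcal F_{t-s})\le1-\tau-\tfrac12(1-4\tau/3)\le\tfrac12 .
\end{equation}

Every match satisfies
\begin{equation}\label{one}
1\le w_tv'_{t'}+w'_{t'}v_t+(1-w_t)^2+(1-w'_{t'})^2 .
\end{equation}
Indeed, if both positions are calm, the first two terms sum to $1-(1-w_t)(1-w'_{t'})$. Otherwise one of the squares equals 1.

Let $r$ be the number of $t\in[2s,m)$ for which $t-s$ is rough, and take $\lambda=\min\{1,\sqrt{K/R}\}$. By (\ref{m2}) and (\ref{vt}), $\sum_{t'}v'_{t'}\le(1+\lambda)m/2+sK/\lambda$. Now use (\ref{m2}) and (\ref{wt}) with $g(u)=\sum_{t':\,u'_{t'}=u}v'_{t'}=\tO(1)$. Since $\mu=\tO(1)$,
$$\sum\nolimits_*w_tv'_{t'}\le(1+\lambda)^2\frac{\mu(m-r)}2+\tO(K/\lambda)\le\frac{R-\mu r}2+\tO(\Lambda).$$
There is a symmetric bound with $X$ and $X'$ exchanged. Summing (\ref{one}) and using (\ref{s3}), we find $Z_s\le R-\mu(r+r')/2+\tO(\Lambda)$. Comparison with (\ref{zz}) gives $r+r'=\tO(\Lambda/\mu)$.

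At most $s(r+s)$ positions in $[2s,m)$ are not calm. The calm ones contribute at most $2\sum_tw_tb(u_t)^2=\tO(m\bar a+K)$ to $\sum Nb^2$, by (\ref{m2}) and (\ref{wt}). In view of (\ref{abar}),
$$\sum Nb^2+\sum N'b^2=\tO(\Lambda/\mu)=\tO\Bigl(2^s\eps_s+2^s/m+\sqrt{2^s(1+n\eps_m)}\Bigr).$$
Finally, $2^s/m=O(2^{s/2})$ because $s\le2\ell$. This completes the proof.

\medskip
\emph{Proof} of Theorem 2. Put $\delta=\Delta/n$. We begin with two remarks.

First, suppose that a set $A$ of $n$-words satisfies
\begin{equation}\label{small}
P(A)=1-o(1),\qquad P_0(A)\le2^{-3\Delta/2}.
\end{equation}
Then $P\{x\in A,\ d_P<\Delta\}\le2^{-\Delta/2}$, so $P\{d_P\ge\Delta\}=1-o(1)$. Also $n(1-h_\infty)\ge n-H(x_1\ldots x_n)\ge\Delta$ by (\ref{dp}).

Second, suppose that $h_j-h_\infty\le1/(n\ell)$. To \emph{truncate} the source at $j$ means to replace it by the stationary Markov source of memory $j$ with the same law of $(j+1)$-words. The new chain is irreducible on its support, because the old source is ergodic. Truncation increases neither the gaps nor $1-h_\infty$, and makes the gaps zero from $j$ on. The divergence between the old and new laws of $n$ letters is $\sum_{j\le t<n}(h_j-h_t)\le1/\ell$. So these laws differ by $o(1)$ in total variation. We may also discard from a random source a set of sources of total probability $o(1)$.

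\emph{Part (a).} Put $r=\lceil\log(n/\ell)\rceil$, $q=\lceil3\log\ell\rceil$ and $L=\lceil4\delta2^r\rceil\ge\ell^3$. For each $i\in\{0,1\}^q$ choose independently a uniform word $W_i$ of length $L$. Given this dictionary, the source generates independent \emph{phrases}. A phrase consists of fair bits up to the first occurrence of the \emph{marker} $10^{r-1}$, then $q$ fair bits forming an index $i$, and then $W_i$. We take the stationary version. It is driven by an irreducible chain with at most $n^2$ states, which record the progress through the marker, the index or the word. The law of this chain does not depend on the dictionary.

The marker has no self-overlap, so its waiting time has mean $2^r$ and variance at most $4^r$. Thus the dictionary supplies a fraction of the letters between $3\delta$ and $5\delta$. By Chebyshev's inequality, with probability $1-o(1)$ the sample meets $O(\ell)$ phrases and contains at least $2\Delta$ dictionary letters. For a given initial state, the possible samples with this many dictionary letters have $P_0$-measure at most $2^{-2\Delta}$. This proves (\ref{small}).

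Since $2^q\ge\ell^3$, with probability $1-o(1)$ the phrases in the sample have distinct indices. Draw each letter of the dictionary when it is first used. Until an index is repeated, every output letter is then a new fair bit. So the averaged law is within $o(1)$ of $P_0$.

It remains to bound the gaps. Let $F\in\{0,1,\mathrm{fair}\}$ be the law of the next letter given the state. Then $h_\infty\ge P\{F=\mathrm{fair}\}$, so
\begin{equation}\label{gap}
h_s-h_\infty\le\min\{5\delta,\ H(F\mid u)\},
\end{equation}
where $u$ is the window of the last $s$ letters.

Let $1\le s\le3\ell$ and $V_i=10^{r-1}\,i\,W_i$. Call $(i,j)$ a \emph{candidate} if $r+q\le j<|V_i|$ and the prefix of $V_i$ of length $j$ ends with the same $\min\{j,s\}$ letters as $u$. Call it \emph{true} if the source is actually at position $j$ of $V_i$. To guess $F$, take a candidate with the largest $j$ and name the next letter of $V_i$; if there is none, guess ``fair''. Whenever $F\ne\mathrm{fair}$ a true candidate exists. So an error requires the choice of a false one. We bound its probability, averaged over the dictionary.

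Suppose that $j\ge s$. The window consists of a piece of a dictionary word, then fair bits, and then the beginning of a new dictionary word; some of these pieces may be empty. Condition on the state preceding the window. Fix $(i,j)$, and fix the starting position and index of the new word, if any. There are $\tO(\Delta)$ choices. Each imposes $s$ equations, which equate distinct fair variables with successive letters of $V_i$. As $L>3s$, the variables occurring on both sides are displaced by one common shift. If this shift is zero, the candidate is true. Otherwise, revealing the variables in increasing or decreasing order, according to the sign of the shift, shows that the equations have probability $2^{-s}$. The same holds if no variable occurs on both sides. These errors therefore have probability $\tO(\Delta2^{-s})$.

Suppose that $j<s$, so that the marker of the chosen candidate lies in the window. If it lay within the current phrase, the first marker of that phrase would give a true candidate. This would either be the chosen one or have a larger $j$. So the window contains both a marker and the last letter of a dictionary word. The latter event has probability $\tO(1/n)$ and is determined by the state preceding the window. Given that state, the averaged law of the window is uniform, and it contains a marker with probability $\tO(1/n)$.

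The error probability is thus $\tO(\Delta2^{-s}+n^{-2})$. By the inequalities of Markov and Fano, all dictionaries outside a set of probability $o(1)$ satisfy
$$H(F\mid u)=\tO(\Delta2^{-s}+n^{-2})\quad\mbox{for all }s\le3\ell .$$
Truncate at the least $j$ with $h_j-h_\infty\le1/(n\ell)$. By (\ref{gap}), $j\le3\ell$. For $s<j$ the original gap exceeds $1/(n\ell)$, so the term $n^{-2}$ can be dropped, and $2^s=\tO(n\Delta)$. This proves (a).

\emph{Part (b).} Let $b=4\sqrt\delta\le1/2$ and $v_t=x_{t-k+1}\ldots x_{t-1}$. For a function $\theta$ from $(k-1)$-words to $\pm1$ define a Markov source $P_\theta$ by
$$P_\theta(x_t\mid x_{t-k}\ldots x_{t-1})=\tfrac12\bigl(1+b\,\theta(v_t)x_{t-k}x_t\bigr).$$
The uniform law on $k$-words is stationary. The variables $\theta(v_t)x_{t-k}x_t$ are independent, with mean $b$ under $P_\theta$ and mean 0 under $P_0$. In particular $1-h_\infty\le b^2$. Let $A_\theta$ be the set of $n$-words on which the average of these variables is at least $b/2$. Hoeffding's inequality gives
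\begin{equation}\label{ath}
P_0(A_\theta)\le2^{-2\Delta},\qquad1-P_\theta(A_\theta)\le2^{-2\Delta}.
\end{equation}

Choose $\theta$ uniformly, and let $Q$ be the averaged law of $n'$ letters, where $n\le n'\le n\ell$. We claim that
\begin{equation}\label{kl}
D(P_0\|Q)=O(\ell\,b^4n'^22^{-k}).
\end{equation}
Let $S_t$ be the sum of $x_{j-k}x_j$ over $k<j<t$ with $v_j=v_t$, and let $M_t$ be the number of its terms. The posterior mean of $\theta(v_t)$ is $\tanh(S_t\operatorname{artanh}b)$. So under $Q$ the conditional mean of $x_t$ has absolute value at most $\min\{1/2,\,2b^2|S_t|\}$. The chain rule gives $D(P_0\|Q)\le4b^4\sum_t\E_0S_t^2$, where $\E_0$ refers to $P_0$. Under $P_0$ the successive terms belonging to one word $v$ are independent fair signs. By Hoeffding's inequality and a union bound over words and numbers of terms, $S_t^2\le40\ell M_t$ for all $t$, except with probability $n^{-10}$. Since $\E_0M_t\le n'2^{1-k}$, (\ref{kl}) follows.

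If $\Delta^2\le\ell^{-2}2^k$, take $n'=n$. Then (\ref{kl}) is $o(1)$, and the sources $P_\theta$ have all the required properties.

Otherwise take $n'=n\ell$. Draw a word $x$ of length $n'$ from $P_0$, and then draw $\theta$ from the posterior distribution which it would have given $x$ in the preceding model. Let $\widehat P_\theta$ be the conditional law of $x$ given $\theta$ in this new experiment. The divergence of the new joint law from the old one is exactly $D(P_0\|Q)$. By the chain rule it bounds the mean of $D_\theta=D(\widehat P_\theta\|P_\theta)$. Hence, outside a set of $\theta$ of probability $O(1/\ell)$,
\begin{equation}\label{dth}
D_\theta\le\ell^4\Delta^22^{-k}=o(\Delta),
\end{equation}
provided $c_1\ge5$.

Given $\theta$, concatenate independent words of law $\widehat P_\theta$ and apply a uniform random shift $\Theta$ modulo $n'$. This source is stationary and ergodic, and $h_\infty=H(\widehat P_\theta)/n'$. With probability at least $1-1/\ell$ the sample lies within one of the words. In that case its law, averaged over the new distribution of $\theta$, is exactly $P_0$. Now discard the $\theta$ which violate (\ref{dth}). For the remaining ones, (\ref{dp}) and (\ref{ath}) give (\ref{small}) with $A=A_\theta$.

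Predicting each letter by the transition probabilities of $P_\theta$ costs at most two bits on each of the first $k$ letters of a word. Therefore
$$h_k-h_\infty\le\frac{D_\theta+2k}{n'}=\tO\Bigl(\frac{\Delta^2}{2^kn}\Bigr),$$
where we used $\Delta^2>\ell^{-2}2^k$. By Jensen's inequality,
$$D(\widehat P_\theta\|P_0)-2D_\theta\le\log\sum_x\frac{P_\theta(x)^2}{P_0(x)}\le n'\log(1+b^2),$$
so $1-h_\infty\le40\delta$. Finally, for $s\ge n'$ the gap $h_s-h_\infty$ equals the mutual information $I(x_{s+1};\Theta\mid x_1\ldots x_s)$. These gaps are non-increasing and their sum is at most $\log n'$. So the gap at $n\ell^3$ is at most $1/(n\ell)$. Truncating there proves (b).

\medskip
\emph{Proof} of Theorem 3. The upper bound follows from Theorem 1 and $d_P\le n$. For the lower bound put
$$\rho=\rho_n(n\ell^3),\qquad L=1+n\eps_{n\ell^3},\qquad\Delta=\rho\,\ell^{-c_1-1}.$$

Suppose first that $\Delta<\ell^4$. Independent letters with mean $\eta/\sqrt n$ form a source in every class $\mathcal P(\eps)$. Its law is within $\eta$ of $P_0$, and the central limit theorem gives $P\{d_P\ge\eta^2/2\}\ge1/2-o(1)$. With a fixed $0<\eta<1/2-\alpha-\beta$ we get $\Delta_n^*\ge\eta^2/2$, which is enough.

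So let $\Delta\ge\ell^4$. We show that one of the families of Theorem 2 lies in $\mathcal P(\eps)$. If $L\ge6\Delta$, family (a) does. Let $L<6\Delta$, and let $k$ be the largest integer with $2^kL\le\rho^2/4$. Then $k\le2\ell$ and $2^k>\rho^2/(8L)$, whence
$$\Delta\le\ell^{-c_1}2^k,\qquad\ell^{c_1}\Delta^22^{-k}\le L/2 .$$
If $L\le2$, family (b) can be taken with memory $k$. If $L>2$, its gaps from $k$ on are at most $L/(2n)\le\eps_{n\ell^3}$, and they vanish from $n\ell^3$ on. So family (b) lies in $\mathcal P(\eps)$ whenever $\eps_k\ge40\Delta/n$.

By the definition of $\rho$,
\begin{equation}\label{low}
(n+2^s)\eps_s\ge\rho/2\quad\mbox{for all }s\le k .
\end{equation}
If $2^k\le n$, this gives $\eps_k\ge\rho/(4n)\ge40\Delta/n$, as required. This covers case (iii). In case (i) we must have $\eps_k=1$. Otherwise $\eps_k\le L/n$, and (\ref{low}) would give $\rho/2\le L+\rho^2/(4n)\le6\Delta+\rho/4$, which is false. In case (ii) with $2^k>n$, apply (\ref{low}) at $s=\lfloor\log n\rfloor$. It follows that $\eps_s\ge\min\{\rho/(4n),\,\rho2^{-s}/8\}$ for all $s$, so family (a) lies in $\mathcal P(\eps)$. This completes the proof.

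\medskip
\emph{Proof} of Theorem 4. Take $\kappa=1/(2C)$, with $C$ from Theorem 1, and $c=2c_0+c_1+2$.

Let $n\ge\ell^c\mathcal N$, where $\mathcal N=\mathcal N(\kappa\delta)$ is attained at $s$. Then $s\le2\ell\le m$, so $\eps_m\le\eps_s$. The bound (\ref{main}) is at most $\delta n/2+\ell^{c_0}(\mathcal N+\sqrt{n\mathcal N})$, which is at most $\delta n$ for large $n$.

Now let $n\le\ell^{-c}\mathcal N(5\delta)$ and $\Delta=\delta n$. For each $s$ at least one of the inequalities
$$\eps_s>5\delta,\qquad2^s\eps_s\ge\ell^cn/2,\qquad2^{s/2}\ge\ell^cn/2$$
holds. In the first two cases the gap $h_s-h_\infty$ in Theorem 2(a) is at most $\eps_s$, and in the third it is zero. So this family lies in $\mathcal P(\eps)$ and hides $\delta n$ bits, which completes the proof.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cover, T. M., Thomas, J. A., 2006. \emph{Elements of Information Theory}, 2nd ed. Wiley.
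\item Daskalakis, C., Dikkala, N., Gravin, N., 2018. Testing symmetric Markov chains from a single trajectory. \emph{Proc. COLT}; arXiv:1704.06850.
\item Gagie, T., 2010. Bounds from a card trick. arXiv:1011.4609.
\item Goldreich, O., Ron, D., 2000. On testing expansion in bounded-degree graphs. ECCC Report TR00-020.
\item Good, I. J., 1953. The serial test for sampling numbers and other tests for randomness. \emph{Proc. Cambridge Philos. Soc.} 49, 276--284.
\item Ingster, Yu. I., Suslina, I. A., 2003. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Krichevsky, R., 1968. A relation between the plausibility of information about a source and encoding redundancy. \emph{Problems Inform. Transmission} 4(3), 48--57.
\item L'Ecuyer, P., Simard, R., Wegenkittl, S., 2002. Sparse serial tests of uniformity for random number generators. \emph{SIAM J. Sci. Comput.} 24, 652--668.
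\item Paninski, L., 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 4750--4755.
\item Rukhin, A., and others, 2001. \emph{A Statistical Test Suite for Random and Pseudorandom Number Generators for Cryptographic Applications}. NIST Special Publication 800-22.
\item Ryabko, B., 2022. Asymptotically most powerful tests for random number generators. \emph{J. Statist. Plann. Inference} 217, 1--7.
\item Ryabko, B., 2024. Building test batteries based on analysing random number generator tests within the framework of algorithmic information theory. arXiv:2404.02708.
\item Ryabko, B. Ya., Monarev, V. A., 2005. Using information theory approach to randomness testing. \emph{J. Statist. Plann. Inference} 133, 95--110.
\item Sk\'orski, M., 2026. Learning finite-memory binary sources. arXiv:2610.40845.
\item Wolfer, G., Kontorovich, A., 2020. Minimax testing of identity to a reference ergodic Markov chain. \emph{Proc. AISTATS}; arXiv:1902.00080.
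\end{list}

\end{document}
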